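\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}

\title[The formula of Ryan and Debbah by adding covariances]{The formula of Ryan and Debbah for rectangular free convolution, by adding covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\arc}{\boxplus_{\la}}
\newcommand{\bxp}{\boxplus}
\newcommand{\bxt}{\boxtimes}
\newcommand{\bxs}{\mathbin{\ooalign{$\square$\cr\hidewidth$\smallsetminus$\hidewidth}}}
\newcommand{\esm}{\operatorname{ESM}}
\newcommand{\spec}{\operatorname{sp}}

\newtheorem{Th}{Theorem}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\newtheorem{propo}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{rmq}[Th]{Remark}

\subjclass[2020]{46L54, 60B20}
\keywords{Free probability, random matrices, free convolution, Marchenko--Pastur law}

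\begin{document}

\begin{abstract}
A formula of Ryan and Debbah, extended to unbounded supports by Benaych-Georges, computes the rectangular free convolution with the law of Gaussian noise in three steps: deconvolve by the Marchenko--Pastur law, translate by one, and convolve back. We prove it in a few lines, whenever the deconvolution exists and with no assumption on supports or moments. Apart from the random matrix definitions of the convolutions, the proof uses one fact: the covariances of independent Gaussian vectors add. No transform or cumulant is involved. We then recover the almost sure version for complex Gaussian noise and, for compactly supported laws, the version for moments, which needs no deconvolution to exist.
\end{abstract}

\maketitle

\section*{Introduction}

The spectrum of a sum or a product of large independent random matrices in generic position is described by a free convolution. For Hermitian matrices, sums lead to the operation $\bxp$, and products of nonnegative matrices to the operation $\bxt$ \cite{vdn}. For $n\times p$ matrices with $n/p\to\la$, the singular values of a sum are described by the rectangular free convolution $\arc$ of Benaych-Georges \cite{bg09}. As in \cite{bg08,bg10}, we take these limit properties as the definitions of the three operations. Precise statements are given in Section \ref{facts}.

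Ryan and Debbah \cite{rd1} discovered that when one of the two rectangular matrices is Gaussian, the limit can be written with $\bxp$ and $\bxt$ alone. Their proof, for compactly supported laws, rests on the combinatorics of noncrossing partitions. Benaych-Georges \cite{bg08} restated the result in terms of $\arc$ and removed the compactness assumption, using the $S$-transform, the rectangular $R$-transform and a subordination lemma. The shortest earlier proof known to us is the one in his subsequent paper \cite{bg10}, which treats a more general identity. There, a computation with compositional inverses identifies a rectangular $R$-transform with an ordinary one. The conclusion is then drawn from the linearization, continuity and injectivity properties of the transforms.

In this note we replace all these computations by the equality in law
\[
D^{1/2}X+Y\overset{\text{law}}{=}(D+I)^{1/2}X,
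\]
where $D$ is a nonnegative matrix and $X,Y$ are independent standard Gaussian matrices. The limit singular laws of its two sides are the two sides of the formula.

This equality is classical, and so is its use for a Gaussian signal observed in white noise: see Silverstein and Combettes \cite{sc}, and Rao and Edelman \cite{re} for a treatment by free probability. Ryan and Debbah themselves point out in \cite{rd1} that a link with $\bxt$ had been made earlier for Gaussian matrices, and in \cite[Section III]{rd2} they use their formula to estimate a covariance spectrum by a translation. Our contribution is the observation that the case of a Gaussian signal already proves the whole theorem. Indeed, $\arc$ depends only on limit singular laws, and every law that can be deconvolved is the limit law of a Gaussian signal. We have not found this deduction in the literature.

Section 1 states the results. The proof of the formula occupies Sections \ref{prelim} and \ref{proof}, and the rest of Section 2 derives its companion statements. Section 3 obtains the more general identity of \cite{bg10} in the same way.

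\section{The result of Ryan and Debbah}

Fix $\la\in(0,1]$ and positive integers $p_n$ with $n/p_n\to\la$. By a \emph{law} we mean a probability measure. For a law $\mu$ on $[0,+\infty)$, let $\sqrt\mu$ be the symmetric law on $\R$ whose image under $t\mapsto t^2$ is $\mu$. For a symmetric law $\nu$, let $\nu^2$ be its image under this map. We write $\spec(H)$ for the empirical eigenvalue measure of a Hermitian matrix $H$, and
\[
\esm(M)=\sqrt{\spec(MM^*)}
\]
for the symmetrized empirical singular measure of a matrix $M$.

A \emph{standard Gaussian matrix} is an $n\times p_n$ matrix whose entries are independent, centered, circular complex Gaussian variables of variance $1/p_n$. The law of such a matrix $X_n$ is \emph{bi-unitarily invariant}, that is, unchanged by multiplication by a unitary matrix on either side. Moreover, $\spec(X_nX_n^*)$ tends to the Marchenko--Pastur law $\mu_\la$, which has density
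\[
\frac{\sqrt{4\la-(x-1-\la)^2}}{2\pi\la x}\quad\text{on }\big[(1-\sqrt\la)^2,(1+\sqrt\la)^2\big].
\]
When $\mu=\sigma\bxt\mu_\la$ for a law $\sigma$ on $[0,+\infty)$, one says that the \emph{deconvolution} $\mu\bxs\mu_\la$ exists and equals $\sigma$. Recall also that $\sigma\bxp\delta_1$ is the translate of $\sigma$ by $1$.

The following is the main theorem of \cite{bg08}.

\begin{Th}\label{main}
For every law $\sigma$ on $[0,+\infty)$,
\begin{equation}\label{formula}
\sqrt{\sigma\bxt\mu_\la}\;\arc\;\sqrt{\mu_\la}=\sqrt{(\sigma\bxp\delta_1)\bxt\mu_\la}.
\end{equation}
In other words, for every symmetric law $\nu$ such that $\nu^2\bxs\mu_\la$ exists,
\[
\nu\arc\sqrt{\mu_\la}=\sqrt{[(\nu^2\bxs\mu_\la)\bxp\delta_1]\bxt\mu_\la}.
\]
\end{Th}

The original statement of Ryan and Debbah concerns matrices, and is contained in the next corollary. Almost sure convergence in this model is also known for non-Gaussian noise \cite{ds}.

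\begin{cor}\label{matrix}
For each $n$, let $A_n$ be an $n\times p_n$ random matrix and $G_n$ a standard Gaussian matrix independent of $A_n$. Suppose that $\spec(A_nA_n^*)$ converges weakly, almost surely, to a deterministic law $\mu$. Then:
\begin{enumerate}
\item[(a)] Almost surely, $\spec((A_n+G_n)(A_n+G_n)^*)$ converges weakly to $\rho:=(\sqrt\mu\arc\sqrt{\mu_\la})^2$. If $\mu\bxs\mu_\la$ exists, then
\begin{equation}\label{rho}
\rho=[(\mu\bxs\mu_\la)\bxp\delta_1]\bxt\mu_\la.
\end{equation}
\item[(b)] If $\mu$ has compact support, so has $\rho$. In that case \eqref{rho} holds as an identity between moment sequences, whether or not $\mu\bxs\mu_\la$ exists as a law.
\end{enumerate}
\end{cor}

\section{A proof of the formula}

\subsection{The convolutions as matrix limits}\label{facts}
An arrow between measures denotes weak convergence in probability to a deterministic law. No condition on supports or moments is imposed.

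\begin{enumerate}
\item[(M)] Let $S_n$ be a nonnegative Hermitian $n\times n$ random matrix, independent of a standard Gaussian matrix $X_n$. If $\spec(S_n)\to\sigma$, then
\[
\esm(S_n^{1/2}X_n)\to\sqrt{\sigma\bxt\mu_\la}.
\]
\item[(R)] Let $M_n,N_n$ be independent $n\times p_n$ random matrices, one of which is bi-unitarily invariant. If $\esm(M_n)\to\nu$ and $\esm(N_n)\to\nu'$, then
\[
\esm(M_n+N_n)\to\nu\arc\nu'.
\]
\end{enumerate}

Statement (M) is the definition of $\bxt$, applied to $S_n$ and $X_nX_n^*$. It is also the theorem of Marchenko and Pastur \cite{mp}, in the form of \cite[Theorem 1.1]{s95}.\footnote{For unbounded $\sigma$, the limit agrees with the convolution $\bxt$ as extended in \cite{bv}. Indeed, capping the eigenvalues of $S_n$ at $K$ changes $S_n^{1/2}X_n$ by a matrix of rank at most $n\spec(S_n)((K,+\infty))$, and $\bxt$ is weakly continuous under this truncation.} Statement (R) is the definition of $\arc$: see \cite[Theorem 3.13]{bg09}, recalled in this form in \cite[Theorem 1.4]{groux}. It says that the limit exists and depends only on $\nu$, $\nu'$ and $\la$, and it gives no formula for it.

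\subsection{A preliminary identity}\label{prelim}

\begin{lem}\label{gauss}
Let $S,T$ be deterministic nonnegative Hermitian $n\times n$ matrices, and let $X,Y$ be independent standard Gaussian matrices. Then $S^{1/2}X+T^{1/2}Y$ and $(S+T)^{1/2}X$ have the same law.
\end{lem}

\begin{proof}
In both matrices, the columns are independent centered circular Gaussian vectors with covariance $(S+T)/p_n$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proof}
Choose deterministic nonnegative diagonal matrices $D_n$ with $\spec(D_n)\to\sigma$, for instance by placing the quantiles of $\sigma$ of orders $i/(n+1)$ on the diagonal. Let $X_n,Y_n$ be independent standard Gaussian matrices. By (M), $\esm(D_n^{1/2}X_n)\to\sqrt{\sigma\bxt\mu_\la}$ and $\esm(Y_n)\to\sqrt{\mu_\la}$. As $Y_n$ is bi-unitarily invariant, (R) gives
\[
\esm(D_n^{1/2}X_n+Y_n)\to\sqrt{\sigma\bxt\mu_\la}\;\arc\;\sqrt{\mu_\la}.
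\]
Since $\spec(D_n+I)\to\sigma\bxp\delta_1$, (M) also gives
\[
\esm\big((D_n+I)^{1/2}X_n\big)\to\sqrt{(\sigma\bxp\delta_1)\bxt\mu_\la}.
\]
By Lemma \ref{gauss}, the two matrices have the same law, so the two limits are equal. \qed

\subsection{Proof of Corollary \ref{matrix}}
Formula \eqref{rho} is Theorem \ref{main}. The other assertions follow by standard arguments, which we give for completeness.

\emph{Almost sure convergence.} Let $f:\R\to\R$ be bounded and $1$-Lipschitz. Put $F(M)=\int f\,d\esm(M)$ and, for a deterministic matrix $a$, put $\phi_n(a)=\E F(a+G_n)$. The ordered list of singular values is a $1$-Lipschitz function from the Hilbert--Schmidt norm to the Euclidean norm \cite{mirsky}, so $F$ is $n^{-1/2}$-Lipschitz. The Gaussian Poincar\'e inequality, applied conditionally on $A_n$, yields
\[
\E\big[(F(A_n+G_n)-\phi_n(A_n))^2\big]\le\frac1{2np_n}.
\]
These bounds are summable, hence $F(A_n+G_n)-\phi_n(A_n)\to0$ almost surely. By (R) and bounded convergence, $\phi_n(a_n)\to\int f\,d\sqrt\rho$ for every deterministic sequence with $\esm(a_n)\to\sqrt\mu$. Almost every realization of $(A_n)$ is such a sequence. Letting $f$ range over a countable convergence-determining family, we obtain (a).

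\emph{Compact support.} Let $N_t(M)$ be the number of singular values of $M$ exceeding $t$. Weyl's inequality \cite[Theorem 3.3.16]{hj} gives
\begin{equation}\label{weyl}
N_{s+t}(M+M')\le N_s(M)+N_t(M')\qquad(s,t\ge0).
\end{equation}
If $\mu$ is carried by $[0,K^2]$, then $N_{K+1}(A_n)$ and $N_3(G_n)$ are $o(n)$. Hence so is $N_{K+4}(A_n+G_n)$, and $\rho$ is carried by $[0,(K+4)^2]$.

\emph{Moments.} Fix $k\ge1$ and let $m(\cdot)\in\R^k$ list the moments of orders $1,\dots,k$. There are polynomial maps $P,Q,\Theta:\R^k\to\R^k$ such that, for all compactly supported laws $\mu,\sigma$ on $[0,+\infty)$,
\begin{gather*}
m\big((\sqrt\mu\arc\sqrt{\mu_\la})^2\big)=P(m(\mu)),\\
m(\sigma\bxt\mu_\la)=Q(m(\sigma)),\qquad m(\sigma\bxp\delta_1)=\Theta(m(\sigma)).
\end{gather*}
See \cite{bg09} for $P$ and \cite[Lecture 14]{ns} for $Q$; the map $\Theta$ is given by the binomial formula. We do not need the coefficients of these maps. Because $\mu_\la$ has mean $1$, the $j$-th coordinate of $Q(x)$ is $x_j$ plus a polynomial in $x_1,\dots,x_{j-1}$. Thus $Q$ has a polynomial inverse, which defines deconvolution on moments. The assertion to be proved is $P=Q\circ\Theta\circ Q^{-1}$.

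By Theorem \ref{main}, $P\circ Q$ and $Q\circ\Theta$ agree at all the points $m(\sigma)$. These points form a convex set containing the curve $\{(t,\dots,t^k):t\ge0\}$, which lies in no affine hyperplane. The set therefore has nonempty interior, and the two polynomial maps agree everywhere. \qed

\subsection{Remarks on the proof}

\begin{rmq}[The case $\la=0$]\label{zero}
When $n/p_n\to0$, the measure $\spec(X_nX_n^*)$ tends to $\mu_0:=\delta_1$, and (M) and (R) are still instances of the definitions of $\bxt$ and $\bxp_0$. Section \ref{proof} then applies word for word, so \eqref{formula} holds for $\la=0$ too.
\end{rmq}

\begin{rmq}[The role of (R)]
Statement (R) serves only to replace an arbitrary signal by a Gaussian one with the same limit singular law. We check here that this step is elementary, by deriving the limit \eqref{rho} for the matrices of Corollary \ref{matrix} without using $\arc$ at all, when $\mu=\sigma\bxt\mu_\la$. We use that for deterministic $S_n$, the convergence in (M) is almost sure, whatever the joint law of the $X_n$ for different $n$ \cite[Theorem 1.1]{s95}.

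Take $D_n$ as in Section \ref{proof} and a standard Gaussian matrix $X_n$ independent of $(A_n,G_n)$. Choose measurable singular value decompositions
\[
A_n=U_n\Delta_nV_n,\qquad B_n:=D_n^{1/2}X_n=U'_n\Delta'_nV'_n,
\]
with the singular values in decreasing order, and put $Y_n=U'_nU_n^*G_nV_n^*V'_n$. Conditionally on $(A_n,X_n)$, the matrix $Y_n$ is standard Gaussian, so it is independent of $X_n$. By Lemma \ref{gauss}, $(D_n+I)^{-1/2}(B_n+Y_n)$ is standard Gaussian. Hence $\esm(B_n+Y_n)$ tends almost surely to $\sqrt{(\sigma\bxp\delta_1)\bxt\mu_\la}$. Furthermore,
\[
U'_nU_n^*(A_n+G_n)V_n^*V'_n-(B_n+Y_n)=U'_n(\Delta_n-\Delta'_n)V'_n.
\]
Almost surely, $A_n$ and $B_n$ have the same limit singular law, so the quantile functions of their singular values converge almost everywhere on $(0,1)$ to the same finite function. Thus $N_\eps(\Delta_n-\Delta'_n)=o(n)$ for every $\eps>0$. By \eqref{weyl},
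\[
N_{t+\eps}(A_n+G_n)\le N_t(B_n+Y_n)+o(n)\qquad(t\ge0),
\]
and likewise with the two matrices exchanged. So $\esm(A_n+G_n)$ has the same almost sure limit as $\esm(B_n+Y_n)$.

The theorem of \cite{s95} gives the same limit for real entries. With orthogonal matrices in place of unitary ones, this argument therefore also covers real $A_n$ with real Gaussian noise, again when $\mu\bxs\mu_\la$ exists.
\end{rmq}

\section{Further relations between square and rectangular convolutions}

So far we have used Lemma \ref{gauss} only with $T=I$. Allowing a general $T$ gives the main theorem of \cite{bg10}. For this we need the definition of $\bxp$ (see \cite{vdn}, or \cite[Theorem 1.3]{groux} for this formulation). If $S_n,T_n$ are independent Hermitian random matrices, one of them invariant in law under unitary conjugation, and if $\spec(S_n)\to\sigma$ and $\spec(T_n)\to\tau$, then $\spec(S_n+T_n)\to\sigma\bxp\tau$.

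\begin{propo}[{\cite[Theorem 3]{bg10}}]\label{two}
For all laws $\sigma,\tau$ on $[0,+\infty)$,
\[
\sqrt{\sigma\bxt\mu_\la}\;\arc\;\sqrt{\tau\bxt\mu_\la}=\sqrt{(\sigma\bxp\tau)\bxt\mu_\la}.
\]
\end{propo}

\begin{proof}
Take deterministic nonnegative diagonal matrices $S_n,D'_n$ with $\spec(S_n)\to\sigma$ and $\spec(D'_n)\to\tau$. Let $U_n,X_n,Y_n$ be independent, with $U_n$ Haar unitary and $X_n,Y_n$ standard Gaussian, and put $T_n=U_nD'_nU_n^*$. The matrix $T_n^{1/2}Y_n$ is bi-unitarily invariant. So by (M) and (R), $\esm(S_n^{1/2}X_n+T_n^{1/2}Y_n)$ tends to the left-hand side. By (M) and the definition of $\bxp$, $\esm((S_n+T_n)^{1/2}X_n)$ tends to the right-hand side. The two matrices have the same law, by Lemma \ref{gauss} applied conditionally on $U_n$.
\end{proof}

A concrete reason for the appearance of the Hermitian convolution $\bxp$ in rectangular problems was asked for in \cite[Section 3]{bg08}. For laws of the form $\sqrt{\sigma\bxt\mu_\la}$, the proof above provides one: the Hermitian matrices being added are the covariance matrices of the columns. When $\la=0$, every symmetric law has this form, and the same proof (see Remark \ref{zero}) gives the known relation $(\nu\bxp_0\nu')^2=\nu^2\bxp\nu'^2$. When $\la>0$, some symmetric laws are not of this form, for instance $(\delta_{-1}+\delta_1)/2$ \cite[Proposition 6]{bg10}, and Proposition \ref{two} does not apply to them.

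\end{document}
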